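# From Typical Genotypes to Polarized Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Typical genotypes have been proposed as proxies for their source population. We ask what becomes of a population that is repeatedly replaced by this proxy. In each generation we keep the genotypes whose negative log-probability lies within $z$ standard deviations of the entropy, and rebuild the population from their allele frequencies. For a large number $n$ of loci we prove that, in order $n$ generations, almost all frequencies approach $0$, $1/2$ or $1$. The outcome changes sharply at $z=\sqrt3$. A filter this lenient or more eliminates the diversity of the population, whereas every stricter filter leaves a positive fraction of loci at $1/2$. As $z\to0$ this fraction tends to the initial entropy rate in bits, so the population is compressed to its Shannon limit. We also find the exact asymptotics at the threshold, and determine when typical genotypes are closer to one another than random ones.

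**Keywords:** typical genotypes, population entropy rate, varentropy, polarization, model collapse

## 1 Introduction

> *Variety's the very spice of life.*
> – W. Cowper

[Tal et al., 2016] regard a long genotype as the output of a non-stationary source, and call it *typical* if its empirical entropy is close to the population entropy rate. They argue that typical genotypes represent their population well. Their simulations nevertheless show a small bias: typical genotypes lie slightly closer together than arbitrary ones.

A small bias can accumulate. Suppose that only typical individuals reproduce, and that each generation judges typicality by its own allele frequencies. How much variation survives?

One might expect none to survive, and stricter selection to do more damage. We show that discarding the least typical 5% of each generation drives almost every locus to fixation, while discarding 10% does not. Discarding nearly everyone preserves nearly all of the entropy and *increases* heterozygosity. The main result is Theorem 3.2. All proofs are in the appendices.

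### 1.1 The population model

As in [Tal et al., 2016], a population is haploid, infinite and in linkage equilibrium. A genotype $X\in\{0,1\}^n$ has independent coordinates with $\Pr(X_i=1)=p_i$. Logarithms are natural. To a frequency $p$ we attach its entropy $h=-p\log p-(1-p)\log(1-p)$ and the quantities
$$
v=p(1-p),\quad \theta=\log\frac{1-p}{p},\quad s=1-2p=\tanh\frac\theta2,
$$
$$
\gamma=s\theta,\quad \nu=v\theta^2,\quad \kappa=\nu\gamma .
$$
Products $v^r|\theta|^j$ with $r>0$ and $j\ge0$ are bounded, and are set to zero at $p\in\{0,1\}$. Let $H_n,V_n,K_n$ be the averages of $h,\nu,\kappa$ over loci. The centred negative log-probability of a genotype is
$$
S=-\log p(X)-nH_n=\sum_i\theta_i(X_i-p_i),
$$
where fixed loci are omitted. Its variance, the *varentropy*, is $nV_n$. Its third cumulant is $nK_n$.

The initial frequencies $p_1,p_2,\dots$ are drawn i.i.d. from a *spectrum*, and "almost surely" refers to this draw. We always assume that the spectrum is *regular*. This means that $|\theta|$ has a density $f$ such that, for some $\theta_{\max}\in(0,\infty]$:

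- $f$ is continuous and positive on $[0,\theta_{\max})$ and vanishes beyond it;
- $(1+\theta^2)f(\theta)$ is bounded.

Every Beta distribution is regular, with or without a cut-off $\delta<p<1-\delta$. The initial entropy rate in bits is $\overline H=\mathbb Eh/\log2$.

### 1.2 Selection for typicality

Fix $z>0$ and let
$$
A=\{|S|\le z\sqrt{nV_n}\}.
$$
This is the set of typical genotypes with tolerance $\varepsilon=z\sqrt{V_n/n}$ nats. One *generation* replaces every $p_i$ by
$$
p_i'=\Pr(X_i=1\mid A)\tag{1}
$$
and restores linkage equilibrium. If $\Pr(A)=0$, nothing changes. We write $p_i(k)$ for the frequencies after $k$ generations. With $\varphi$ the standard normal density, put
$$
P_z=\int_{-z}^z\varphi,\qquad a=\frac{2z\varphi(z)}{P_z},\qquad \lambda=1-\frac{z^2}3 .
$$
For large $n$, each generation retains a fraction close to $P_z$.

## 2 A geometric perspective: one generation

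The typical set has sharp edges, so its marginals can be sensitive to arithmetic relations among the $\theta_i$. The hypothesis below excludes such relations down to the scale $1/T$.

**Proposition 2.1.** *Fix $z,c_0>0$. Suppose that $1\le T\le\sqrt n$ and*
$$
\frac1n\sum_i v_i(1-\cos\xi\theta_i)\ge c_0\min(\xi^2,1)\qquad\text{for }|\xi|\le T.\tag{2}
$$
*For $n\ge n_0(z,c_0)$ we then have $\Pr(A)=P_z+O(n^{-1/2})$ and*
$$
p_i'-p_i=\frac{a}{2nV_n}\,v_i\theta_i\Big(\lambda\frac{K_n}{V_n}-\gamma_i\Big)+\sqrt{v_i}\,r_i,\qquad \sum_i|r_i|\le C(z,c_0)\frac{\sqrt{\log n}}T .\tag{3}
$$

The term $-\gamma_i$ acts against the minor allele. The term $\lambda K_n/V_n$ comes from the skewness of $S$. The mode of $S$ lies below its mean, so a small upward shift makes a genotype more likely to fall in a narrow window around the mean. Minor alleles supply such shifts. This advantage changes sign at $z=\sqrt3$, the positive root of the Hermite polynomial $z^3-3z$.

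Formula (3) determines the bias in the Hamming distance $d$. Write $\langle g\rangle=\mathbb E[\nu g]/\mathbb E\nu$, with expectations over the spectrum.

**Theorem 2.2.** *For independent genotypes $X,X'$ from the initial population, almost surely*
$$
\mathbb E[d(X,X')\mid X,X'\in A]-\mathbb E\,d(X,X')\longrightarrow\frac a3\,\langle s/\theta\rangle\langle s\theta\rangle\,(z_0^2-z^2),
$$
*where*
$$
z_0^2=3\Big(1-\frac{\langle s^2\rangle}{\langle s/\theta\rangle\langle s\theta\rangle}\Big)\in(0,3).
$$

Thus the tighter clustering that [Tal et al., 2016] saw at low dimension persists at high dimension when $z>z_0$. For every regular spectrum, a sufficiently narrow typical set is *more* dispersed than the population.

## 3 A dynamical perspective: many generations

### 3.1 The limiting flow

Let $p(0)$ have the law of the spectrum, and consider the equation
$$
\frac{dp}{d\tau}=v\theta\,(b-\gamma),\qquad b(\tau)=\lambda\frac{K(\tau)}{V(\tau)},\tag{4}
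$$
where $V=\mathbb E\,\nu(p(\tau))$ and $K=\mathbb E\,\kappa(p(\tau))$. Appendix B.1 shows that it has a unique solution on a maximal interval $[0,\tau_*)$ on which $V>0$. Time in units of $n$ generations is
$$
t=\frac2a\int_0^\tau V,\qquad\text{with endpoint}\qquad t_z=\frac2a\int_0^{\tau_*}V .
$$
Let $\bar p_i(t)$ be the trajectory of (4) from $p_i(0)$, in this time.

**Theorem 3.1.** *Almost surely, for every $t_1<t_z$,*
$$
\max_{k\le nt_1}\ \frac1n\sum_i\big|p_i(k)-\bar p_i(k/n)\big|\le n^{-1/3+o(1)} .
$$

Since $dh/dp=\theta$, the entropy rate $H=\mathbb E\,h(p(\tau))$ obeys
$$
\frac{dH}{d\tau}=bV-K=-\frac{z^2}3K .\tag{5}
$$
So narrow windows nearly conserve entropy. They still redistribute it, because loci with $\gamma<b$ move towards $1/2$ and loci with $\gamma>b$ move towards fixation.

### 3.2 Polarization and collapse

**Theorem 3.2.** *For every $z>0$ the time $t_z$ is finite, and there is $\vartheta_z\ge0$ with the following property. Let $p_i^*=1/2$ if $|\theta_i(0)|<\vartheta_z$. Otherwise let $p_i^*$ be whichever of $0,1$ is nearer to $p_i(0)$. Then almost surely*
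$$
\lim_{t\uparrow t_z}\ \limsup_{n\to\infty}\ \frac1n\sum_i\big|p_i(\lfloor nt\rfloor)-p_i^*\big|=0 .
$$
*The surviving fraction $R(z)=\int_0^{\vartheta_z}f$, which is also the final entropy rate in bits, satisfies:*

*(a) $R(z)=0$ for $z\ge\sqrt3$.*

*(b) $0<R(z)<\overline H$ for $0<z<\sqrt3$.*

*(c) $cz^2\le\overline H-R(z)\le Cz^2$ for $0<z\le1$, where $c,C>0$ depend only on the spectrum.*

*(d) As $z\uparrow\sqrt3$,*
$$
R(z)\sim f(0)\sqrt{\frac{8\lambda\log2}{\log(1/\lambda)}} .
$$

The threshold is the same for all regular spectra, and corresponds to discarding $1-P_{\sqrt3}\approx8.3\%$ of each generation. The surviving loci are those with the highest initial minor allele frequencies.

The final mean heterozygosity is $R(z)/2$, which tends to $\overline H/2$ as $z\to0$. This is the largest value compatible with the initial entropy, since $4p(1-p)\le h/\log 2$. For the uniform spectrum, $\overline H\approx0.721$. Very strict selection then sends the loci with minor allele frequency above about $0.139$ to $1/2$ and fixes the rest. Heterozygosity rises from $1/3$ to about $0.361$.

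## 4 Discussion

> *You will go safest in the middle.*
> – Ovid

The closest predecessor of Proposition 2.1 is the first-order correction between canonical and microcanonical averages. It was derived by [Lebowitz et al., 1967] and proved for continuous systems, under regularity conditions, by [Cancrini and Olla, 2017]. It concerns a single conditioning on an exact energy shell, and corresponds formally to $z\to0$ in (3). Here the variables are discrete, and the conditioning is iterated order $n$ times with an energy that changes at each step. The main technical difficulty is to show that (2) survives the iteration.

The term acting against minor alleles is familiar from stabilizing selection on an additive trait ([Wright, 1935]). In that setting the allelic effects are given constants, whereas here the frequencies themselves set both the effects and the optimum. A preference for mates with common features was studied under the name koinophilia by [Koeslag, 1990].

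The map (1) is also maximum-likelihood retraining of a product model on its own filtered output. [Ferbach et al., 2024] show that repeated curation by a fixed reward concentrates a model on the maximizers of that reward. [Qiao et al., 2026] prove variance collapse under selection by proximity to a reference. [Le, 2026] reports that filters based on resemblance accelerate the loss of rare content. Theorem 3.2 shows that a two-sided typicality filter can either destroy or preserve diversity, and locates the boundary. We know of no earlier analysis of this iteration.

### 4.1 Compression and coarsening

The final state resembles source polarization ([Arıkan, 2010]), in which a designed invertible transformation concentrates the entropy on a fraction $\overline H$ of the coordinates. Here no coordinates are combined. Selection alone moves entropy between loci.

Equation (4) has the form of the coarsening model of [Lifshitz and Slyozov, 1961], with entropy in the role of mass. Convexity of the flow map, which we use in Appendix C.2, is a known tool for that model (see [Conlon, 2011]). Appendix A uses standard Fourier smoothing and the Edgeworth expansion ([Feller, 1971], Chapter XVI), together with the argument behind the level-one inequality of [Talagrand, 1996].

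### 4.2 Scope

Theorem 3.2 follows the population until its varentropy rate is exhausted. An exactly polarized population is a fixed point of (1), but we make no claim about a system with finite $n$ after time $t_zn$. The tolerance is rescaled in every generation, so that the retained fraction stays constant. Genetic drift, mutation and persistent linkage disequilibrium are not modelled.

## 5 Conclusion

Typical genotypes reproduce allele frequencies with an average error of order $1/n$. Over order $n$ generations this error reorganizes the whole population. Any diversity per locus survives precisely when the typical set is narrower than $\sqrt3$ standard deviations. In the narrow limit all of the entropy survives, carried by the fewest loci that can hold it.

## A Appendix A

We prove Proposition 2.1. Constants depend only on $z$ and $c_0$. Fixed loci do not move and are left out of all sums.

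Put $\sigma^2=nV_n$. Letting $\xi\to0$ in (2) gives $V_n\ge2c_0$, so $\sigma^2\asymp n$. We have $\Pr(A)(p_i'-p_i)=\operatorname{Cov}(X_i,1_A)$. With $S_i=S-\theta_i(X_i-p_i)$, every function $g$ satisfies
$$
\operatorname{Cov}(X_i,g(S))=v_i\,\mathbb E\big[g(S_i+\theta_i(1-p_i))-g(S_i-\theta_ip_i)\big].\tag{A.1}
$$

### A.1 Smoothing the window

The characteristic function of $\theta_iX_i$ has squared modulus $1-2v_i(1-\cos\xi\theta_i)$. By (2), if $\phi$ is the characteristic function of $S$ or of any $S_i$, then $|\phi(\xi)|\le2e^{-c_0n\min(\xi^2,1)}$ for $|\xi|\le T$. Hence
$$
\int_{-T}^T|\xi|^j|\phi(\xi)|\,d\xi\le Cn^{-(j+1)/2},\qquad0\le j\le4.\tag{A.2}
$$
Let $\rho$ be the probability density proportional to $(\sin(x/4)/x)^4$. Its Fourier transform is supported in $[-1,1]$ and equals $1+O(\xi^2)$. Set
$$
\rho_T(x)=T\rho(Tx),\qquad\chi=1_{[-z\sigma,z\sigma]}*\rho_T,\qquad \eta=1_{[-z\sigma,z\sigma]}-\chi .
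$$
Fourier inversion and (A.2) give $\mathbb E\rho_T(S-x)\le Cn^{-1/2}$ for all $x$. So $S$ falls in any interval of length $1/T$ with probability at most $C/(T\sqrt n)$, and the same holds for $S_i$. Moreover $|\eta|\le1$ and $|\eta(x)|\le C\big(1+T\big||x|-z\sigma\big|\big)^{-3}$. Summing over intervals gives, for all $x$,
$$
\mathbb E|\eta(S+x)|,\ \ \mathbb E|\eta(S_i+x)|\le\frac C{T\sqrt n}.\tag{A.3}
$$

### A.2 The smooth part

Let $m(x)=\mathbb E\chi(S+x)$ and $m_i(x)=\mathbb E\chi(S_i+x)$. Since $|\hat\chi|\le2z\sigma$, (A.2) gives $\sup|m_i^{(j)}|\le Cn^{-j/2}$ for $j\le4$.

The variable $S-S_i$ is independent of $S_i$, is centred, and has bounded variance. Hence $m^{(j)}(0)-m_i^{(j)}(0)=O(n^{-3/2})$ for $j=1,2$. Taylor's formula in (A.1) now yields
$$
\operatorname{Cov}(X_i,\chi(S))=v_i\Big[\theta_im'(0)+\tfrac12s_i\theta_i^2m''(0)+O\big((1+|\theta_i|^3)n^{-3/2}\big)\Big].\tag{A.4}
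$$
The summands of $S$ have uniformly bounded fourth moments. So for $|\xi|\le n^{-1/3}$,
$$
\mathbb Ee^{\mathrm i\xi S}=e^{-\sigma^2\xi^2/2}\Big(1+\frac{nK_n}6(\mathrm i\xi)^3+O(n\xi^4+n^2\xi^6)\Big).
$$
The main term is the Fourier transform of
$$
q(x)=\frac1\sigma\varphi\Big(\frac x\sigma\Big)\Big[1+\frac{nK_n}{6\sigma^3}\Big(\frac{x^3}{\sigma^3}-\frac{3x}\sigma\Big)\Big].
$$
Let $M(x)=\int_{-z\sigma-x}^{z\sigma-x}q$, and compare the Fourier integrals for $m^{(j)}(0)$ and $M^{(j)}(0)$, $j=0,1,2$. Frequencies $|\xi|>n^{-1/3}$ contribute $O(e^{-cn^{1/3}})$ to each. On the remaining frequencies the difference is at most
$$
C\sqrt n\int|\xi|^j(\xi^2+n\xi^4+n^2\xi^6)e^{-cn\xi^2}d\xi=O(n^{-1-j/2}).
$$
Direct calculation gives $M(0)=P_z$ and
$$
M'(0)=q(-z\sigma)-q(z\sigma)=\frac{z\varphi(z)}{\sigma^2}\,\lambda\frac{K_n}{V_n},\qquad
M''(0)=q'(z\sigma)-q'(-z\sigma)=-\frac{2z\varphi(z)}{\sigma^2}.
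$$
With (A.3), this shows that $\Pr(A)=P_z+O(n^{-1/2})$. Dividing (A.4) by $\Pr(A)$ produces the main term of (3), and a contribution $O(n^{-3/2})$ to each $r_i$. These contributions sum to $O(1/T)$.

### A.3 The edges of the window

It remains to prove
$$
\sum_i\frac{|\operatorname{Cov}(X_i,\eta(S))|}{\sqrt{v_i}}\le C\frac{\sqrt{\log n}}T .
$$
By (A.1) and (A.3), the $i$th term is at most $C\sqrt{v_i}/(T\sqrt n)$. This suffices for the loci with $v_i\le(\log n)/n$.

The sum over the other loci equals $\mathbb E[W\eta(S)]$, where $W=\sum\pm(X_i-p_i)/\sqrt{v_i}$ with suitable signs. This sum of independent centred variables has variance at most $n$, and its terms are bounded by $D=\sqrt{n/\log n}$. Bernstein's inequality states that $\Pr(|W|>x)\le2\exp\big(-x^2/(2n+2Dx/3)\big)$. At $x=6\sqrt{n\log n}$ the right side is $2n^{-6}$. By (A.3) and Cauchy–Schwarz,
$$
\mathbb E|W\eta(S)|\le6\sqrt{n\log n}\cdot\frac C{T\sqrt n}+\sqrt{2n^{-5}}\le C\frac{\sqrt{\log n}}T.\qquad\square
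$$

## B Appendix B

### B.1 Existence of the flow

Use the coordinate $u=2\arcsin\sqrt p\in[0,\pi]$, for which $du=dp/\sqrt v$. The functions $p,h,\nu,\kappa$ are $C^1$ in $u$. Equation (4) reads $\dot u=F_b(u)$, where
$$
F_b=\sqrt v\,\theta(b-\gamma),\qquad \frac{dF_b}{du}=b\Big(\frac\gamma2-1\Big)-\frac{\gamma^2}2+2\gamma+2\nu .
$$
For bounded $b$, this derivative is bounded above and bounded in $L^2[0,\pi]$. Therefore
$$
-C\sqrt{u-\bar u}\le F_b(u)-F_b(\bar u)\le C(u-\bar u)\qquad(u\ge\bar u).\tag{B.1}
$$
Also, $F_b$ vanishes at $0,\pi/2,\pi$ and is Lipschitz in $b$, uniformly in $u$.

For a prescribed continuous $b(\tau)$, Peano's theorem and the upper bound in (B.1) give a unique forward solution. It is continuous and nondecreasing in its initial value. Solutions for two coefficients $b,\tilde b$ differ by at most $C\int_0^\tau|b-\tilde b|$.

Hence $b\mapsto\lambda K/V$ is a contraction on a time interval whose length depends only on an upper bound for $|\lambda|$ and a lower bound for the starting value of $V$. This gives the maximal solution, and shows that
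$$
\tau_*<\infty\quad\Longrightarrow\quad V(\tau)\to0\ \text{ as }\tau\uparrow\tau_*.\tag{B.2}
$$

### B.2 Proof of Theorem 3.1

The empirical distribution function of $n$ i.i.d. variables differs from the true one by more than $x$, in supremum norm, with probability at most $2e^{-2nx^2}$ ([Massart, 1990]). So, almost surely, the difference for the $u_i(0)$ is eventually at most $n^{-1/3}$. We work on this event.

Fix $t_1<t_z$. On $[0,t_1]$ the function $V$ is bounded below, and constants may depend on $t_1$. Write $u(t)$ for the flow in time $t$, let $\bar u_i(k)$ be the coordinate of $\bar p_i(k/n)$, and put
$$
d_k=n^{-1/3}+\frac1n\sum_i|u_i(k)-\bar u_i(k)| .
$$
If $g$ is $L$-Lipschitz, its composition with the monotone flow map has total variation at most $\pi L$. Hence
$$
\Big|\frac1n\sum_ig(u_i(k))-\mathbb E\,g(u(k/n))\Big|\le\pi Ld_k .\tag{B.3}
$$

*Step 1: condition (2).* The equation $\dot\theta=\theta(\gamma-b)$ is smooth in $\theta$ near its fixed point $0$. Its flow is therefore bi-Lipschitz near $0$, uniformly for $t\le t_1$. So the density of $|\theta(t)|$ is at least $c$ on some interval $[0,c]$. For $g=v(1-\cos\xi\theta)$ it follows that
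$$
\mathbb Eg\ge2c_0\min(\xi^2,1)\quad\text{for all }\xi,
$$
with some $c_0>0$. Furthermore,
$$
\Big|\frac{dg}{du}\Big|=\sqrt v\,\big|s(1-\cos\xi\theta)-\xi\sin\xi\theta\big|\le C\min(\xi^2,|\xi|).
$$
By (B.3), there is $c_1\in(0,1)$ such that, whenever $d_k\le c_1$, generation $k$ satisfies (2) with $T=c_1/d_k$.

*Step 2: change of coordinate.* Put $\zeta=(p'-p)/\sqrt v$. Concavity gives $v(p+r(p'-p))\ge(1-r)v(p)$ for $0\le r\le1$, so $|u(p')-u(p)|\le2|\zeta|$. Together with Taylor's formula for $|\zeta|\le\sqrt v/2$, this gives
$$
|u(p')-u(p)-\zeta|\le C\min\big(|\zeta|,\ \zeta^2/\sqrt v\big).
$$
By (3), $\zeta_i=\zeta_i^0+r_i$ with $|\zeta_i^0|\le C\sqrt{v_i}(1+\theta_i^2)/n$. Considering which summand is larger, we see that the minimum is at most
$$
2|r_i|+4(\zeta_i^0)^2/\sqrt{v_i}\le2|r_i|+Cn^{-2}.
$$

*Step 3: iteration.* Let $G_k=\frac a{2V}F_{\lambda K/V}$, with the limiting $V,K$ evaluated at time $k/n$. By (B.3), $V_n$ and $K_n$ differ from these by $O(d_k)$. After decreasing $c_1$ if necessary, Steps 1 and 2 give
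$$
\frac1n\sum_i\Big|u_i(k+1)-u_i(k)-\frac1nG_k(u_i(k))\Big|\le\frac{C\sqrt{\log n}}n\,d_k .
$$
The trajectories and $V,K$ are Lipschitz in time, so (B.1) gives
$$
\bar u_i(k+1)=\bar u_i(k)+\frac1nG_k(\bar u_i(k))+O(n^{-3/2}).
$$
By (B.1) again, the map $u\mapsto u+G_k(u)/n$ turns a difference $\Delta\ge0$ into one between $\Delta-C\sqrt\Delta/n$ and $(1+C/n)\Delta$. The lower value is at least $-C^2/(4n^2)$. Since $d_k\ge n^{-1/3}$, these estimates combine to
$$
d_{k+1}\le\Big(1+\frac{C\sqrt{\log n}}n\Big)d_k .
$$
Induction gives $d_k\le n^{-1/3}e^{Ct_1\sqrt{\log n}}$ for $k\le nt_1$. For large $n$ this stays below $c_1$, as the induction requires. $\square$

### B.3 Proof of Theorem 2.2

The difference of expected distances is
$$
2\sum_i\big(v(p_i')-v(p_i)\big)=2\sum_is_i(p_i'-p_i)-2\sum_i(p_i'-p_i)^2 .
$$
By Step 1 at $k=0$, formula (3) holds with $\sum|r_i|\to0$. So the last sum tends to zero, and the first term tends to
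$$
a\big(\lambda\langle s/\theta\rangle\langle s\theta\rangle-\langle s^2\rangle\big).
$$
This is the stated limit. As functions of $|\theta|$, the ratio $s/\theta$ strictly decreases and $s\theta$ strictly increases. Their covariance under $\langle\cdot\rangle$ is therefore negative. Thus $0<\langle s^2\rangle<\langle s/\theta\rangle\langle s\theta\rangle$, and $z_0^2\in(0,3)$. $\square$

## C Appendix C

We prove Theorem 3.2. As a function of the initial frequency, $|\bar p(t)-p^*|$ has total variation at most $2$. Its average over loci therefore converges to its expectation, almost surely and simultaneously for all $t$. By Theorem 3.1 and bounded convergence, it suffices to prove that $\int_0^{\tau_*}V<\infty$ and to identify the limit of almost every trajectory of (4).

The sign of $\theta$ is preserved, and $h,\nu,\kappa,\gamma$ are even in $\theta$. We may therefore take $\theta>0$, with $\dot\theta=\theta(\gamma-b)$ until absorption at $\theta=\infty$.

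### C.1 Collapse for $z\ge\sqrt3$

Here $b\le0$, so $\dot\theta\ge\theta\gamma>0$. If $\tau_*=\infty$, every trajectory tends to $\infty$. If $\tau_*<\infty$, monotonicity and (B.2) give the same conclusion for almost every trajectory. Finally, since $ds/d\theta=2v$,
$$
\int_0^{\tau_*}V\le\mathbb E\int_{\theta(0)}^\infty\frac{\nu}{\theta\gamma}\,d\theta=\frac12\,\mathbb E\log\frac1{s(0)}<\infty .
$$
This proves the theorem for $z\ge\sqrt3$, with $\vartheta_z=0$.

### C.2 Survival for $z<\sqrt3$

Now $0<\lambda<1$ and $b>0$. Constants in this subsection depend only on the spectrum. Put $B(\tau)=\int_0^\tau b$, and use the coordinate $y=\theta^{-2}$. Then $\dot y=2by-\psi(y)$, where the partial fraction expansion of $\tanh$ gives
$$
\psi(y)=\frac{2\tanh(\theta/2)}\theta=\sum_{j\text{ odd}}\frac{8y}{1+\pi^2j^2y}.
$$
Thus $\psi$ is increasing and concave, and
$$
\psi\asymp\min(1,\sqrt y),\qquad0\le1-\psi\le\frac1{1+y},\qquad0\le\frac{y\psi'}\psi\le\frac1{1+y}.\tag{C.1}
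$$
Label a trajectory $y(\tau,x)$ by its initial value $x$. The labels have density $\mu(x)=\frac12x^{-3/2}f(x^{-1/2})$. Integration gives
$$
e^{-2B(\tau)}y(\tau,x)=x-\int_0^\tau e^{-2B}\psi(y).\tag{C.2}
$$
The labels fixed by time $\tau$ form an interval $[0,Y(\tau)]$. The function $Y$ is nondecreasing, and $Y(\tau)\le\int_0^\tau e^{-2B}$. For $x>Y(\tau)$,
$$
J:=\frac{\partial y}{\partial x}=\exp\int_0^\tau\big(2b-\psi'(y)\big)\le e^{2B}.\tag{C.3}
$$
Since $\psi$ is concave, $J$ is nondecreasing in $x$. So $y(\tau,\cdot)$ is convex.

**Lemma C.2.1.** *We have $V+K\le Ce^{-B}$, and $\sqrt y\ge e^B(\sqrt x-\sqrt Y)$ for $x>Y$.*

*Proof.* The variable $\omega=\sqrt y$ satisfies $\dot\omega=b\omega-\tanh(1/(2\omega))$. Hence $\partial\omega/\partial\omega(0)\ge e^B$ before fixation, and integrating from $\sqrt Y$ gives the second claim.

The density of $\omega(0)$ is $\theta^2f(\theta)$, which is bounded. So the density of $\omega(\tau)$ on $(0,\infty)$ is at most $Ce^{-B}$. The first claim follows because $\int_0^\infty(\nu+\kappa)\,d\omega=\int_0^\infty v(1+\gamma)\,d\theta<\infty$. $\square$

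**Lemma C.2.2.** *For $\tau<\tau_*$,*
$$
B(\tau)\ge c\min\Big(\sqrt{\lambda\tau},\ \frac{\lambda\tau}{\log(e+\tau)}\Big).
$$

*Proof.* Choose $y^\circ$ whose entropy $h^\circ$ exceeds $H(0)$. Let $x_1$ be the label with $y(\tau,x_1)=y^\circ$. By (5),
$$
\Pr(x\ge x_1)\le H(0)/h^\circ<1.
$$
So $x_1\ge x_-$ for a constant $x_->\theta_{\max}^{-2}$. Fix $\epsilon\in(0,1/2)$ with $(1-\epsilon)x_->\theta_{\max}^{-2}$. Then $\mu(x)\asymp x^{-3/2}$ for $x\ge(1-\epsilon)x_-$.

Put $\ell=y^\circ/J(\tau,x_1)$. Convexity gives
$$
y(\tau,x)\ge y^\circ\big(1+(x-x_1)/\ell\big),
$$
and taking $x=0$ shows that $\ell\le x_1$. Labels in $[x_1-\epsilon\ell,x_1]$ have $y\in[y^\circ/2,y^\circ]$. Hence $K\ge c\,\ell x_1^{-3/2}$. Since $\nu\le1/(4y)$,
$$
\mathbb E[\nu;\,x\ge x_1]\le C\int_{x_1}^\infty\frac{x^{-3/2}\,dx}{1+(x-x_1)/\ell}\le C\ell x_1^{-3/2}\Big(1+\log\frac{x_1}\ell\Big).
$$
For $x<x_1$ the value of $\gamma$ is bounded below, so $\mathbb E[\nu;\,x<x_1]\le CK$. By (C.2) and (C.3), $x_1\le y^\circ+\tau$ and $1/\ell\le e^{2B}/y^\circ$. Therefore
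$$
b=\lambda\frac KV\ge\frac{c\lambda}{B+\log(e+\tau)} .
$$
The denominator increases with $\tau$, so integration gives $B\,(B+\log(e+\tau))\ge c\lambda\tau$. This implies the claim. $\square$

Next, $B\to\infty$ as $\tau\uparrow\tau_*$. If $\tau_*=\infty$, this is Lemma C.2.2. If $\tau_*<\infty$ and $B$ were bounded, (C.2) would keep an interval of large labels inside a compact subset of $(0,\infty)$, contradicting (B.2).

The two lemmas show that $\int_0^{\tau_*}(V+K)<\infty$, so $t_z<\infty$. They also give
$$
Y_*:=\lim_{\tau\uparrow\tau_*}Y(\tau)\le\int_0^{\tau_*}e^{-2B}<\infty.\tag{C.4}
$$
Labels below $Y_*$ fix. By Lemma C.2.1, labels above $Y_*$ have $y\to\infty$, that is, $p\to1/2$. Thus $\vartheta_z=Y_*^{-1/2}$ and $R(z)>0$. Integrating (5),
$$
\big(\overline H-R(z)\big)\log2=\frac{z^2}3\int_0^{\tau_*}K\,d\tau>0 .
$$
This proves (b).

For $z\le1$ we have $\lambda\ge2/3$, and the lemmas bound the last integral above uniformly in $z$. It is also bounded below uniformly: by B.1, $K$ stays above $K(0)/2$ for a time independent of $z\le1$. This proves (c).

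### C.3 The critical asymptotics

Fix $B_0>0$. Call a time $\tau<\tau_*$ *admissible* if $B(\tau)\le B_0$ and $\tau\le\lambda^{-2}$. Constants may now depend on $B_0$, but not on $\lambda$.

*Step 1: the last label to fix.* Let $\tau$ be admissible and $x\ge Y(\tau)$. The function $\tilde y=e^{-2B}y$ satisfies $\dot{\tilde y}\le-c\psi(\tilde y)$. By (C.1), $\int_0^{\tilde y}dy/\psi\le C(\sqrt{\tilde y}+\tilde y)$. Hence $y(\tau',x)\ge c(\tau-\tau')$ whenever $\tau-\tau'\ge1$, and so
$$
\int_0^\tau\frac{d\tau'}{1+y(\tau',x)}\le C\log(e+\tau).\tag{C.5}
$$
Taking $x=Y(\tau)$ in (C.2) and using (C.1), we get
$$
Y(\tau)=\int_0^\tau e^{-2B}+O(\log(e+\tau)).\tag{C.6}
$$
In particular, $Y\asymp\tau$ for large admissible $\tau$.

*Step 2: the ratio $K/V$.* Along a trajectory, $\frac d{d\tau}\log\psi(y)=2b\,y\psi'/\psi-\psi'$. So (C.3) becomes
$$
J=e^{2B-I}\frac{\psi(y)}{\psi(x)},\qquad I=\int_0^\tau2b\,\frac{y\psi'}{\psi}\in[0,2B].
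$$
Thus $\psi(y)\le J\le e^{2B_0}$. The label $x=x(y)$ of the current position $y$ therefore satisfies $cy\le x-Y\le C(1+y)$. For $g\in\{\nu,\kappa\}$, a change of variables gives
$$
\mathbb Eg=e^{-2B}\mu(Y)\int_0^\infty\frac{g(y)}{\psi(y)}\,w(y)\,e^{I}\,dy,\qquad w(y)=\frac{\mu(x)\psi(x)}{\mu(Y)} .
$$
As $Y\to\infty$, we have $w=(1+o(1))(x/Y)^{-3/2}$ uniformly in $y$. So $w$ is bounded, equals $1+o(1)$ for $y\le Y/\log Y$, and is $O((y/Y)^{-3/2})$ for $y\ge Y$.

The function $\nu/\psi$ is bounded and is asymptotic to $1/(4y)$ at infinity. Also
$$
\int_0^\infty\frac\kappa\psi\,dy=\int_0^\infty v\theta\,d\theta=\log2 .
$$
Without the factor $e^I$, the integrals for $\kappa$ and $\nu$ are therefore asymptotic to $\log2$ and $\frac14\log Y$. Consequently
$$
\frac KV=\frac{4\log2+o(1)}{\log\tau}\,e^{O(\sup_xI)},\tag{C.7}
$$
where $o(1)$ refers to admissible $\tau\to\infty$ and is uniform in $\lambda$.

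Since $I\le2B_0$, (C.7) bounds $K/V$ for large $\tau$. For bounded $\tau$, (C.2) applied to an interval of large labels bounds $V$ below. Thus $b\le C\lambda$ at all admissible times. By (C.1) and (C.5), this improves the bound on $I$ to $C\lambda\log(e+\lambda^{-2})$. Returning to (C.7),
$$
b=(4\log2+o(1))\frac\lambda{\log\tau}\qquad(\lambda\to0,\ \tau\to\infty\text{ admissible}).
$$

*Step 3: rescaling.* Let $L=\log(1/\lambda)$, fix $r>0$, and choose $B_0>4r\log2$. Times up to $1/(\lambda L)$ contribute $O(1/L)$ to $B$. From then until $rL/\lambda$ we have $\log\tau\sim L$. So, for small $\lambda$, $B$ cannot reach $B_0$ before time $rL/\lambda$. Because $B\to\infty$ at $\tau_*$, this time is admissible, and
$$
B(rL/\lambda)\longrightarrow4r\log2 .
$$
By (C.6),
$$
\liminf_{\lambda\to0}\frac\lambda LY_*\ge\int_0^re^{-8r'\log2}\,dr'\qquad\text{for every }r>0.
$$
For the upper bound, Lemma C.2.2 gives $B(rL/\lambda)\ge c\sqrt r$ whenever $r\ge1$, $\lambda$ is small and $rL/\lambda<\tau_*$. Dominated convergence therefore applies to (C.4), and gives the matching bound $\int_0^\infty e^{-8r\log 2}\,dr$. Hence
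$$
Y_*\sim\frac{\log(1/\lambda)}{8\lambda\log2}.
$$
Since $R(z)=\int_0^{Y_*^{-1/2}}f\sim f(0)\,Y_*^{-1/2}$, this proves (d) and completes the proof of Theorem 3.2. $\square$
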